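\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ip}[2]{\langle #1\,|\,#2\rangle}

\title{Sufficient-Statistic Damping in Memory AMP Can Be Suboptimal by a Factor of the Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In every iteration, sufficient-statistic Bayes-optimal memory approximate message passing (SS-BO-MAMP) gives its denoiser the minimum-variance combination of all the outputs of its linear estimator. Its state evolution has been proposed as the performance limit of damping. This paper shows that another damping can be faster by a factor of order $\kappa$, the condition number of $\bm A\bm A^{\rm H}$. All results concern state evolution under the usual regularity conditions, with the system size tending to infinity before $\kappa$. Consider right-unitarily invariant matrices with one strong eigenvalue level and a well-conditioned weak part, and noise on the scale of the weak part. For every non-Gaussian prior and all regular weights (which include the constant and closed-form weights), SS-BO-MAMP needs $\Omega(\kappa)$ iterations to pass any error level at which the memoryless matched filter is strictly blocked. For the variance-optimized weights, we prove an $\Omega(\kappa)$ bound for every prior with an atom, on suitable square matrices with two distinct singular values. On these matrices, skipping one damping update reaches the zero-forcing error in three iterations. For regular weights the order is tight. If the spectrum has bounded variance, the noise is bounded, and orthogonal/vector AMP reaches the target with a uniform margin, then SS-BO-MAMP needs $O(\kappa)$ iterations, while the same damping applied periodically needs $O(\sqrt\kappa)$, and $O(1)$ on the matrices above.
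\end{abstract}

\section{Introduction}
We consider the recovery of an IID vector $\bm x\in\mathbb C^N$ from $\bm y=\bm{Ax}+\bm n$, where $\bm A\in\mathbb C^{M\times N}$ is known and right-unitarily invariant and $\bm n\sim\mathcal{CN}(\bm 0,\sigma^2\bm I)$. The subject is the number of iterations that an optimally damped algorithm needs when $\bm A$ is ill-conditioned.

\subsection{Background}
Approximate message passing (AMP) \cite{DMM} uses a matched filter and is designed for IID matrices. Orthogonal/vector AMP (OAMP/VAMP) \cite{OAMP,VAMP} covers right-unitarily invariant matrices, at the price of a linear minimum mean square error (LMMSE) step. Bayes-optimal memory AMP (BO-MAMP) \cite{MAMP} replaces this step by one gradient step per iteration, and uses optimized damping to make its state evolution converge. Takeuchi \cite{Tak22} observed that this damping produces a sufficient statistic.

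Liu, Huang, Yang, Zhang and Kurkoski \cite{SS} developed these ideas into sufficient-statistic MAMP (SS-MAMP). They showed that optimal damping over the whole history makes the error covariance matrices L-banded, and hence convergent. Their main example, SS-BO-MAMP, applies this damping to the linear estimator of BO-MAMP.

\subsection{Motivation and Related Works}
The damping of SS-MAMP is optimal in each iteration, given the past. Two statements in \cite{SS} go further. Theorem~1(c) interprets this as optimality among all damped algorithms with the same local processors, and Section~VIII-C proposes the state evolution of SS-BO-MAMP as a lower bound for damped BO-MAMP.

There are good reasons to expect this. For IID Gaussian matrices, step-by-step optimization is optimal among all first-order methods \cite{CMW,MW}. The same holds in rotationally invariant spiked models when matrix functions are allowed \cite{DLM}. In addition, the best combination of all the iterates of a linear recursion is a Krylov method (cf.\ \cite{WN}). One might therefore expect SS-BO-MAMP to need $O(\sqrt\kappa)$ iterations in general, and $O(1)$ if $\bm A$ has two distinct singular values. This is so for a Gaussian prior.

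\subsection{Contributions}
We ask how far the state evolution of SS-BO-MAMP can be improved by changing only the damping. The competitor is \emph{periodic damping}, which applies the damping of \cite{SS} once every $n$ iterations and repeats its last message in between. It is also an SS-MAMP. Both algorithms use the same formulas for their local processors, each tuned to its own state evolution. Under Assumptions~\ref{A:x} and~\ref{A:A}, we prove the following.
\begin{itemize}
\item On two-scale families (Definition~\ref{D:two}), for every non-Gaussian prior and all regular weights (Definition~\ref{D:w}), SS-BO-MAMP needs $\Omega(\kappa)$ iterations to pass any level at which the memoryless matched filter is strictly blocked (Theorem~\ref{T:reg}).
\item For square matrices with two distinct singular values, we solve the damping optimization in closed form (Lemma~\ref{L:exact}). With regular weights and any non-Gaussian prior, the mean square error (MSE) of SS-BO-MAMP can stay arbitrarily close to $1$ for $\Omega(\kappa)$ iterations, while period-two damping makes it arbitrarily small in three (Corollary~\ref{C:gap}).
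\item For every prior with an atom, a gap of $\Omega(\kappa)$ versus three iterations also occurs, on suitable matrices of this kind, with the optimized weights of \cite{MAMP,SS} (Theorem~\ref{T:opt}).
\item Suppose that the weights are regular, the spectral variance and the noise are bounded, and OAMP/VAMP reaches the target with a uniform margin. Then SS-BO-MAMP needs $O(\kappa)$ iterations. Periodic damping needs $O(\sqrt\kappa)$, and $O(1)$ on two-scale families (Theorem~\ref{T:up}). In this setting, the loss in Theorem~\ref{T:reg} has the largest possible order.
\end{itemize}

The mechanism is as follows. The weak eigenvalues enter the difference of two consecutive linear outputs with amplitude $1/\kappa$. If the denoiser has just lowered its variance by $\delta_t$, this difference also contains noise of variance of order $\delta_t$. The information gained is thus of order $\kappa^{-2}/\delta_t$. Optimal damping always finds an improvement of order at least $1/\kappa$ and passes it on, which keeps $\delta_t\gtrsim1/\kappa$. Its own progress therefore limits it to $O(1/\kappa)$ information per iteration.

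\subsection{Connection to Existing Work}
\emph{Connection to \cite{SS,MAMP,Tak22}:} These works establish convergence and identify the fixed point, and we use their state evolution. Our results do not affect those conclusions or the one-step optimality of damping. They show that the proposed lower bound is false.

\emph{Connection to conjugate-gradient VAMP:} Freezing the denoiser during an inner Krylov solve is the idea of \cite{TW,SD}. Periodic damping realizes it through the damping vector alone, and its analysis uses classical Chebyshev acceleration \cite{GV}. Huang, Liu and Kurkoski \cite{HLK} recently found numerically that warm-started conjugate-gradient VAMP \cite{SDws}, run in high precision, is faster than BO-MAMP at large condition numbers. We know of no earlier lower bound on the iteration count of fully damped MAMP.

\emph{Connection to extrapolation:} It is known that perturbations and bounded coefficients weaken the guarantees of polynomial extrapolation \cite{SAB,BTA}. Here the arithmetic is exact, the coefficients are unrestricted, and the perturbation is created by the optimal extrapolation itself. The main task is to bound it from \emph{below} in every iteration. Two eigenvalues are also the classical worst case of steepest descent \cite{Akaike}, but there full memory removes the difficulty in two steps.

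\subsection{Notation}
Averages over the limiting eigenvalue distribution of $\bm A^{\rm H}\bm A$ are written $\av{\cdot}$, and $\Var$ and $\Cov$ refer to the same distribution. The extreme eigenvalues of $\bm A\bm A^{\rm H}$ are $\lambda_{\min}$ and $\lambda_{\max}$. We put
\[
\kappa=\frac{\lambda_{\max}}{\lambda_{\min}},\qquad \rho=\frac{\kappa-1}{\kappa+1},\qquad \lambda^\dag=\frac{\lambda_{\max}+\lambda_{\min}}2,\qquad b(\lambda)=1-\frac{\lambda}{\lambda^\dag},\qquad V=\Var(\lambda).
\]
The variances $v_t^\phi$ and $v_t^\gamma$ of \cite{SS} are written $v_t$ and $w_t$, and $\delta_t=v_t-v_{t+1}$. The letter $C$ denotes constants that do not depend on $\kappa$ or $t$.

\subsection{Paper Outline}
Section~\ref{S:pre} gives the algorithms and their state evolution. Section~\ref{S:reg} proves the lower bound for regular weights. Section~\ref{S:two} treats two singular values and the optimized weights. Section~\ref{S:up} gives the upper bounds.

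\section{Preliminaries}\label{S:pre}
\subsection{Problem Formulation}
\begin{assumption}\label{A:x}
The entries of $\bm x$ are IID with law $P_x$, zero mean, unit variance and finite fourth moment. For each $w>0$, the posterior variance of $x$ given $r=x+\sqrt w\,Z$, with $Z\sim\mathcal{CN}(0,1)$, is bounded in $r$.
\end{assumption}

\begin{assumption}\label{A:A}
$\bm A$ is right-unitarily invariant, and $M,N\to\infty$ with fixed $M/N\le1$ and fixed $0<\lambda_{\min}\le\lambda_{\max}$. The eigenvalue distribution of $\bm A^{\rm H}\bm A$ converges, $\av\lambda=1$, and $\sigma^2>0$.
\end{assumption}

We call $P_x$ non-Gaussian if $P_x\ne\mathcal{CN}(0,1)$. Let $\mmse(w)=\mathbb E|x-\mathbb E\{x|r\}|^2$. The orthogonal MMSE denoiser and its output variance are
\[
\phi(r;w)=\frac{w\,\mathbb E\{x|r\}-\mmse(w)\,r}{w-\mmse(w)},\qquad \psi(w)=\Big[\frac1{\mmse(w)}-\frac1w\Big]^{-1}.
\]
Both $\mmse(w)$ and $\psi(w)$ tend to $1$ as $w\to\infty$.

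\begin{lemma}[Strict Monotonicity]\label{L:psi}
If $P_x$ is non-Gaussian, then $\psi'$ is continuous and positive on $(0,\infty)$. In particular, $\psi<1$.
\end{lemma}
\begin{IEEEproof}
Let $\bm\Sigma$ be the real $2\times2$ posterior covariance of $x$ given $r$. The function $\mmse$ is continuously differentiable, with $\mmse'(w)=2w^{-2}\,\mathbb E\tr\bm\Sigma^2$ \cite{PP}. Hence
\begin{equation}\label{E:dpsi}
\psi'(w)=\frac{\psi(w)^2}{w^2}\Big[\frac{2\,\mathbb E\tr\bm\Sigma^2}{\mmse(w)^2}-1\Big].
\end{equation}
We have $2\,\mathbb E\tr\bm\Sigma^2\ge\mathbb E(\tr\bm\Sigma)^2\ge\mmse(w)^2$, with equality throughout only if $\bm\Sigma$ is a constant multiple of $\bm I$. In that case the log-density of $r$, whose Hessian is $4w^{-2}\bm\Sigma-2w^{-1}\bm I$, is an isotropic quadratic. Then $r$, and so $x$, is circularly-symmetric Gaussian.
\end{IEEEproof}

\subsection{SS-BO-MAMP and Periodic Damping}
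For a real function $u$, called a filter, define
\[
\bm m_i[u]=\bm A^{\rm H}u(\bm A\bm A^{\rm H})(\bm y-\bm A\bm x_i)+\av{\lambda u}\bm x_i .
\]
The matched-filter output is $\bm m_i=\bm m_i[1]$, and we put $\bm\Delta_i=\bm m_{i+1}-\bm m_i$. A \emph{message} is a sum $\bm Y=\sum_{i\le t}\bm m_i[u_i]$. With $U_k=\sum_{i\le k}u_i$, its signal coefficient is $\sig(\bm Y)=\av{\lambda U_t}$, and its error is $\bm Y-\sig(\bm Y)\bm x$.

The memory linear estimator of \cite{MAMP,SS} starts from $\bm x_1=\bm 0$, $\bm z_0=\bm 0$ and $v_1=1$, and computes\footnote{The ratio $\sigma^2/v_t$ is printed inverted in \cite{SS}. We use the form in \cite{MAMP,HLK}, whose fixed point is the LMMSE filter.}
\begin{equation}\label{E:z}
\bm z_t=\theta_t(\lambda^\dag\bm I-\bm A\bm A^{\rm H})\bm z_{t-1}+\xi_t(\bm y-\bm A\bm x_t),\qquad \theta_t=(\lambda^\dag+\sigma^2/v_t)^{-1}.
\end{equation}
Unrolling \eqref{E:z} shows that its orthogonalized output is $\tilde{\bm r}_t=\bm Y_t/\sig(\bm Y_t)$, where
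\begin{equation}\label{E:Y}
\bm Y_t=\sum_{i\le t}\omega_i\,\bm m_i[b^{t-i}],\qquad \omega_i=\xi_i\prod_{j=2}^i(\theta_j\lambda^\dag)^{-1}.
\end{equation}

We write $\ip{\bm Y}{\bm Y'}$ for the limiting error covariance of two messages, and put
\[
\|\bm Y\|^2=\ip{\bm Y}{\bm Y},\qquad \|\bm Y\|_*^2=\sig(\bm Y)^2+\|\bm Y\|^2 .
\]
Let $\mathcal S_t={\rm span}\{\bm Y_1,\dots,\bm Y_t\}$. The optimal damping of $\tilde{\bm r}_1,\dots,\tilde{\bm r}_t$ is
\begin{equation}\label{E:damp}
\bm r_t=\argmin\{\|\bm Y\|:\ \bm Y\in\mathcal S_t,\ \sig(\bm Y)=1\}.
\end{equation}
This form remains meaningful if some $\sig(\bm Y_k)$ vanishes. We set $w_t=\|\bm r_t\|^2$ and $\bm x_{t+1}=\phi(\bm r_t;w_t)$. Note that $w_1=\sigma^2+V$.

\begin{definition}[Periodic Damping]
Period-$n$ damping uses \eqref{E:damp} if $t\equiv1\pmod n$, and $\bm r_t=\bm r_{t-1}$ otherwise. The case $n=1$ is SS-BO-MAMP. The iteration count for a level $w$ is $T_n(w)=\inf\{t:w_t<w\}$.
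\end{definition}

\begin{definition}[Weights]\label{D:w}
The \emph{optimized} weights have $\xi_1=1$, and $\xi_t$ minimizes $\|\tilde{\bm r}_t\|$ for $t\ge2$ \cite[Sec.~VII-A]{SS}. Positive weights are \emph{regular} if, for each $w>0$, there is a $C$ such that $|\log(\xi_{t+1}/\xi_t)|\le C\delta_t$ whenever $w_t\ge w$.
\end{definition}

The choices $\xi_t=1$ and $\xi_t=1/(\sigma^2+v_t)$ are regular. By Lemma~\ref{L:psi}, so is $\xi_t=1/(\sigma^2+w_{t-1})$ with $\xi_1=1$, if the prior is non-Gaussian and $\sigma^2+V$ is bounded. The last two are the causal readings of the closed-form weight suggested in \cite{SS}.

\subsection{State Evolution}
The next lemma collects what we use from \cite{SS,Tak22,CAMP}.

\begin{lemma}[State Evolution]\label{L:SE}
For every period, $w_t$ is non-increasing, $v_{t+1}=\psi(w_t)$, and the MSE after $t$ iterations is $\mmse(w_t)$. Moreover,
\begin{equation}\label{E:cov}
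\ip{\bm m_i[u]}{\bm m_j[u']}=\sigma^2\av{\lambda uu'}+v_{\max(i,j)}\Cov(\lambda u,\lambda u').
\end{equation}
\end{lemma}
\begin{IEEEproof}
Damping preserves the orthogonality conditions of MAMP \cite[Thm.~1(a)]{SS}. By \cite[Thm.~1]{CAMP}, the errors of $\bm r_1,\dots,\bm r_t$ may therefore be treated as jointly Gaussian and independent of $\bm x$, and \eqref{E:cov} holds with the error covariance of $\bm x_i$ and $\bm x_j$ in place of $v_{\max(i,j)}$.

For $k\le t$, the message $\bm r_k-\bm r_t$ has zero signal and lies in the space over which $\bm r_t$ was optimized. Hence $\ip{\bm r_k}{\bm r_t}=w_t\le w_k$, that is, the covariance is L-banded. The orthogonal MMSE denoiser then has output covariance $v_{\max(i,j)}$ \cite[Lemmas~10 and~22]{SS}.
\end{IEEEproof}

Since $v_{\max(i,j)}=v_t+\sum_{\max(i,j)\le k<t}\delta_k$, we obtain
\begin{equation}\label{E:var}
\Big\|\sum_{i\le t}\bm m_i[u_i]\Big\|^2=\sigma^2\av{\lambda U_t^2}+v_t\Var(\lambda U_t)+\sum_{k<t}\delta_k\Var(\lambda U_k).
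\end{equation}
In particular, $\bm\Delta_1,\dots,\bm\Delta_{t-1},\bm m_t$ are mutually orthogonal, and
\begin{equation}\label{E:orth}
\sig(\bm\Delta_k)=0,\quad\|\bm\Delta_k\|^2=V\delta_k,\quad \|\bm m_t\|^2=\sigma^2+Vv_t,\quad \|\bm m_i[u]\|_*^2\le\av{(\sigma^2\lambda+\lambda^2)u^2}.
\end{equation}

\section{SS-BO-MAMP Needs $\Omega(\kappa)$ Iterations on Two-Scale Families}\label{S:reg}
In this section, the weights are regular and the prior is non-Gaussian.

\subsection{Two-Scale Families and the Lower Bound}
\begin{definition}[Two-Scale Family]\label{D:two}
Fix $M/N$, a fraction $0\le p<M/N$, a number $s>0$, and a law $\nu$ on an interval $[1,\bar\Lambda]$ with $1$ in its support. If $p=0$, we require that $\nu$ is not a point mass. For each $\kappa>\bar\Lambda$, let $pN+o(N)$ eigenvalues of $\bm A\bm A^{\rm H}$, and at least one, equal $\lambda_{\max}=\kappa\lambda_{\min}$. The other eigenvalues, divided by $\lambda_{\min}$, lie in $[1,\bar\Lambda]$ and have limiting law $\nu$. The scale is fixed by $\av\lambda=1$, and $\sigma^2=s\lambda_{\min}$.
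\end{definition}

The case $p=0$ includes any fixed non-flat spectrum with one large outlier. As $\kappa\to\infty$, the pair $(\sigma^2,V)$ tends to a limit $(\sigma_0^2,V_0)$ with $V_0>0$. It is constant if $p=0$, and the limit is $(0,1/p-1)$ if $p>0$. The memoryless matched filter $\bm r_t=\bm m_t$ has the limiting state evolution
\[
w_{t+1}=F(w_t),\qquad F(w)=\sigma_0^2+V_0\psi(w).
\]
We say that it is \emph{strictly blocked} at $w$ if $F(w)>w$.

\begin{theorem}[Lower Bound for Regular Weights]\label{T:reg}
Suppose that Assumptions~\ref{A:x}--\ref{A:A} hold, $P_x$ is non-Gaussian and the weights are regular. Consider a two-scale family and a level $w>0$ with $F(w)>w$. Then there is an $\epsilon>0$ such that $T_1(w)>\epsilon\kappa$ for all large $\kappa$.
\end{theorem}

In the rest of this section, $n=1$ and $\kappa$ is large. Constants may depend on the family, the prior, the weight rule and $w$.

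\subsection{A Spanning Set for the Damping Space}
Let $\lambda_0=\lambda_{\max}$ if $p>0$, and $\lambda_0=0$ if $p=0$. Put
\[
u_0=b-b(\lambda_0)=\frac{\lambda_0-\lambda}{\lambda^\dag},\qquad c=\frac{\av{\lambda^3}-\av{\lambda^2}^2}{V\lambda^\dag}.
\]
We need three properties of the family:
\begin{equation}\label{E:fam}
\av{(\sigma^2\lambda+\lambda^2)u_0^2}\le\frac C{\kappa^2},\qquad 0\le1-b\le\frac C\kappa\ \text{ a.e.\ on }\{\lambda u_0\ne0\},\qquad c=\Theta(1/\kappa).
\end{equation}
The first two hold because $\lambda u_0\ne0$ only on the weak part of the limiting spectrum. There, $\lambda$ and $\sigma^2$ are $O(1/\kappa)$ if $p>0$, while $u_0=O(1/\kappa)$ if $p=0$. For the third, write $\av{\lambda^3}-\av{\lambda^2}^2=\frac12\mathbb E\{\lambda\lambda'(\lambda-\lambda')^2\}$ with independent copies $\lambda,\lambda'$. If $p>0$, this is $\Theta(1/\kappa)$ and $\lambda^\dag=\Theta(1)$. If $p=0$, it is a positive constant and $\lambda^\dag=\Theta(\kappa)$.

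\begin{lemma}[Spanning Set]\label{L:span}
Let $t\le\kappa$, and let $w_k\ge w$ for all $k<t$. Then $\mathcal S_t$ is spanned by messages $\bm O_1,\dots,\bm O_t$ such that $\|\bm O_t-\bm m_t\|_*\le Ct/\kappa$ and, for $k<t$,
\[
\bm O_{k+1}-\bm O_k=\bm\Delta_k+\bm m_k[u_0]+\bm E_k,\qquad \|\bm E_k\|_*\le C\,\frac k\kappa\Big(\frac1\kappa+\delta_k\Big).
\]
\end{lemma}
\begin{IEEEproof}
With $\bm Y_0=\bm 0$, define
\[
\bm O_k=\frac{\bm Y_k-b(\lambda_0)\bm Y_{k-1}}{\omega_k}=\bm m_k+\sum_{i<k}\frac{\omega_i}{\omega_k}\,\bm m_i[u_0b^{k-1-i}].
\]
This triangular transformation preserves the span. We have $\omega_k/\omega_{k+1}=\theta_{k+1}\lambda^\dag\xi_k/\xi_{k+1}$, $\sigma^2/\lambda^\dag\le2s/\kappa$ and $v_{k+1}\ge\psi(w)$. Hence $|\log(\omega_k/\omega_{k+1})|\le C(1/\kappa+\delta_k)$. Since $\sum_k\delta_k\le1$, it follows that $\omega_i/\omega_k\le C$ for $i\le k\le t$. Finally,
\[
\bm E_k=\Big(\frac{\omega_k}{\omega_{k+1}}-1\Big)\bm m_k[u_0]+\sum_{i<k}\frac{\omega_i}{\omega_k}\,\bm m_i\Big[u_0b^{k-1-i}\Big(\frac{\omega_k}{\omega_{k+1}}b-1\Big)\Big].
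\]
Both bounds now follow term by term from \eqref{E:orth} and \eqref{E:fam}.
\end{IEEEproof}

\subsection{Steady Progress is Slow Progress}
Define
\[
e_t=\frac t\kappa+\frac1\kappa\Big(\sum_{k<t}\frac1{\delta_k}\Big)^{1/2}.
\]
The first lemma below says that damping cannot move away from the matched filter while $e_t$ is small. The second says that, near the matched filter, optimal damping never lets $\delta_t$ become very small.

\begin{lemma}[Damping Stays Near the Matched Filter]\label{L:near}
There is an $e_*>0$ with the following property. If $w_k\ge w$ for all $k<t$ and $e_t\le e_*$, then
\[
|w_t-\sigma^2-Vv_t|\le Ce_t,\qquad \|\bm r_t-\bm m_t\|\le C\sqrt{e_t}.
\]
\end{lemma}
\begin{IEEEproof}
Write $\bm r_t=\alpha\bm O_t+\sum_{k<t}\beta_k(\bm O_{k+1}-\bm O_k)$. Let $\bm r^0=\alpha\bm m_t+\sum_{k<t}\beta_k\bm\Delta_k$ and $B=\sum_{k<t}\delta_k\beta_k^2$. By \eqref{E:orth},
\[
\sig(\bm r^0)=\alpha,\qquad\|\bm r^0\|^2=\alpha^2(\sigma^2+Vv_t)+VB.
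\]
Lemma~\ref{L:span} and the Cauchy--Schwarz inequality give
\[
\|\bm r_t-\bm r^0\|_*\le C\frac t\kappa|\alpha|+C\sum_{k<t}|\beta_k|\Big(\frac1\kappa+\frac t\kappa\delta_k\Big)\le Ce_t\big(|\alpha|+\sqrt B\big)\le Ce_t\|\bm r^0\|_* .
\]
Since $\|\bm r_t\|_*^2\le1+w_1\le C$, a small $e_*$ gives $\|\bm r^0\|_*\le C$ and $\|\bm r_t-\bm r^0\|_*\le Ce_t$. Hence
\[
\alpha=1+O(e_t),\qquad w_t=\sigma^2+Vv_t+VB+O(e_t).
\]
The candidate $\bm O_t/\sig(\bm O_t)$ in \eqref{E:damp} shows that $w_t\le\sigma^2+Vv_t+O(e_t)$. Thus $B=O(e_t)$, and both claims follow.
\end{IEEEproof}

\begin{lemma}[Optimal Damping Never Pauses]\label{L:prog}
After decreasing $e_*$ if necessary, there is a $c_0>0$ with the following property. If $w_t\ge w$ and $e_t\le e_*$, then $\delta_{t+1}\ge c_0/\kappa$.
\end{lemma}
\begin{IEEEproof}
Let $\bm D=\bm O_{t+1}-\bm O_t$ and $\bm Z=\bm D-\sig(\bm D)\bm r_t$. Then $\bm Z\in\mathcal S_{t+1}$ has zero signal, and $\|\bm Z\|^2\le C(\delta_t+\kappa^{-2})$. We estimate the two main contributions to $\ip{\bm r_t}{\bm Z}$.

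First, for a message $\bm Y=\sum_{i\le t}\bm m_i[u_i]$, \eqref{E:cov} gives $\ip{\bm Y}{\bm\Delta_t}=-\delta_t\Cov(\lambda U_t,\lambda)$. By \eqref{E:var}, its modulus is at most $\delta_t\sqrt{V/v_t}\,\|\bm Y\|$. Apply the identity to $\bm m_t$ and the bound to $\bm r_t-\bm m_t$. By Lemma~\ref{L:near},
\[
-\ip{\bm r_t}{\bm\Delta_t}=V\delta_t+O(\sqrt{e_t}\,\delta_t).
\]
Second, for $\bm J=\bm m_t[u_0]$, \eqref{E:cov} gives
\[
\sig(\bm J)\|\bm m_t\|^2-\ip{\bm m_t}{\bm J}=v_t\big(\av{\lambda^2}\av{\lambda u_0}-\av{\lambda^2u_0}\big)=Vc\,v_t .
\]
Replacing $\bm m_t$ by $\bm r_t$ changes the left side by $O(\sqrt{e_t}/\kappa)$.

The two contributions have the same sign. Including $\bm E_t$, we obtain
\[
-\ip{\bm r_t}{\bm Z}=V(\delta_t+c\,v_t)+O\big(\sqrt{e_t}\,(\delta_t+1/\kappa)\big)\ge(\delta_t+1/\kappa)/C
\]
if $e_*$ is small. Minimizing over $\bm r_t+\mathbb R\bm Z$ in \eqref{E:damp} yields
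\[
w_t-w_{t+1}\ge\frac{\ip{\bm r_t}{\bm Z}^2}{\|\bm Z\|^2}\ge\frac{(\delta_t+1/\kappa)^2}{C(\delta_t+\kappa^{-2})}\ge\frac1{C\kappa}.
\]
Now $\delta_{t+1}=\psi(w_t)-\psi(w_{t+1})$. By Lemma~\ref{L:psi}, $\psi$ is increasing and $\psi'$ has a positive minimum on $[w/2,\sigma_0^2+V_0+1]$. This proves the claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{T:reg}]
We maintain by induction that $w_k\ge w$ for $k<t$ and $\delta_k\ge c_0/\kappa$ for $k\le t$. This holds at $t=1$, because $\delta_1=1-\psi(\sigma^2+V)$ has a positive limit. If it holds at some $t\le\epsilon\kappa$, then $e_t\le\epsilon+\sqrt{\epsilon/c_0}$. For a small fixed $\epsilon$ and large $\kappa$, Lemma~\ref{L:near} and $F(w)>w$ give
\[
w_t\ge\sigma^2+V\psi(w)-Ce_t\ge w .
\]
Lemma~\ref{L:prog} then gives $\delta_{t+1}\ge c_0/\kappa$, which completes the induction.
\end{IEEEproof}

\section{Matrices with Two Singular Values}\label{S:two}
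A \emph{two-level family} is a two-scale family with $M=N$, $p>0$, and all weak eigenvalues equal to $\lambda_{\min}$. In this section, we solve its damping problem for arbitrary positive weights, and then treat the optimized weights.

\subsection{Exact State Evolution}
On the spectrum, $\lambda^2=2\lambda^\dag\lambda-\lambda_{\max}\lambda_{\min}$. With $\hat s=s/\lambda_{\max}$, this gives
\[
c=\frac{\lambda_{\max}\lambda_{\min}}{\lambda^\dag}=\lambda^\dag(1-\rho^2),\qquad b^2=\rho^2,\qquad b=\frac c\lambda-1,\qquad\sigma^2\av{1/\lambda}=\sigma^2+V\hat s .
\]
Let $\hat{\bm z}=\bm m_i[1/\lambda]=\bm A^{-1}\bm y$ be the zero-forcing estimate. Then $\bm m_i[b]=c\hat{\bm z}-\bm m_i$ and $\sig(\hat{\bm z})=1$. By \eqref{E:cov},
\begin{equation}\label{E:three}
\Big\|\alpha\bm m_t+\alpha'\hat{\bm z}+\sum_{k<t}\beta_k\bm\Delta_k\Big\|^2=\sigma^2(\alpha+\alpha')^2+V\Big(\alpha^2v_t+\alpha'^2\hat s+\sum_{k<t}\beta_k^2\delta_k\Big).
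\end{equation}
Define
\[
\tau_t=\frac c{\omega_t}\sum_{i<t}\omega_i,\qquad\mu_t=\tau_{t+1}-\tau_t,\qquad I_t=\sum_{k<t}\frac{\mu_k^2}{\delta_k}.
\]

\begin{lemma}[Exact State Evolution]\label{L:exact}
On a two-level family, $\mathcal S_t$ is spanned by $\bm m_k+\tau_k\hat{\bm z}$, $k\le t$. If $\delta_k>0$ for all $k<t$, then SS-BO-MAMP satisfies
\begin{equation}\label{E:exact}
w_t=\sigma^2+V\frac{P_t}{Q_t},\qquad P_t=\hat sv_tI_t+v_t+\hat s\tau_t^2,\qquad Q_t=(v_t+\hat s)I_t+(1+\tau_t)^2.
\end{equation}
If also $\delta_t>0$, then
\begin{equation}\label{E:square}
w_t-w_{t+1}=V\,\frac{\big[\mu_t(v_t-\hat s\tau_t)+\delta_t(1+\tau_t+\hat sI_t)\big]^2}{\delta_tQ_tQ_{t+1}}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Take terms with non-positive indices to be zero. From \eqref{E:Y},
\[
\bm Y_t-\rho^2\bm Y_{t-2}=\omega_t\bm m_t+\omega_{t-1}(c\hat{\bm z}-\bm m_{t-1})=\omega_t(\bm m_t+\tau_t\hat{\bm z})-\omega_{t-1}(\bm m_{t-1}+\tau_{t-1}\hat{\bm z}),
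\]
which proves the first claim. The elements of $\mathcal S_t$ are thus the messages in \eqref{E:three} with $\alpha'=\alpha\tau_t+\sum_k\beta_k\mu_k$.

Under the constraint $\alpha+\alpha'=1$, the minimum of $\sum_k\beta_k^2\delta_k$ is $[1-\alpha(1+\tau_t)]^2/I_t$. If $I_t=0$, the constraint instead forces $\alpha=1/(1+\tau_t)$. Minimizing the resulting quadratic in $\alpha$ gives \eqref{E:exact}.

Dropping the index $t$ on the right, we have
\[
P_{t+1}-P_t=\hat sv\frac{\mu^2}\delta+2\hat s\tau\mu-(1+\hat sI)\delta,\qquad Q_{t+1}-Q_t=(v+\hat s)\frac{\mu^2}\delta+2(1+\tau)\mu-I\delta .
\]
In $P_tQ_{t+1}-P_{t+1}Q_t$, the coefficients of $\mu^2/\delta$, $2\mu$ and $\delta$ are therefore $(v-\hat s\tau)^2$, $(v-\hat s\tau)(1+\tau+\hat sI)$ and $(1+\tau+\hat sI)^2$. This gives \eqref{E:square}.
\end{IEEEproof}

\subsection{Optimized Weights}
Let $S_t=\omega_t+\rho^2S_{t-2}$ with $S_0=S_{-1}=0$, and put
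\[
a_t=S_t-S_{t-1},\qquad\bar a_t=S_t-\rho^2S_{t-1},\qquad\text{so that}\quad\omega_{t+1}=a_{t+1}+\bar a_t .
\]
For $k<t$, let $\beta_{t,k}=-\rho^{t-k}a_k$ if $t-k$ is even, and $\beta_{t,k}=\rho^{t-k-1}\bar a_k$ if $t-k$ is odd. Let $L_t=\sum_{k<t}\beta_{t,k}^2\delta_k$.

\begin{lemma}[Recursion for the Optimized Weights]\label{L:opt}
On a two-level family, and for any period, the optimized weights are given by $a_1=1$ and
\begin{equation}\label{E:opt}
c\,v_ta_tS_{t-1}=\hat sc^2S_{t-1}^2+L_t,\qquad t\ge2.
\end{equation}
In particular, all $a_t$ and $\omega_t$ are positive.
\end{lemma}
\begin{IEEEproof}
In $\bm Y_t$, the $i$th term is $\omega_i\rho^{t-i}\bm m_i$ for even $t-i$, and $\omega_i\rho^{t-i-1}(c\hat{\bm z}-\bm m_i)$ for odd $t-i$. Summation by parts gives
\[
\bm Y_t=a_t\bm m_t+cS_{t-1}\hat{\bm z}+\sum_{k<t}\beta_{t,k}\bm\Delta_k .
\]
Only $a_t$ depends on $\xi_t$. By \eqref{E:three}, it must minimize $(a_t^2v_t+\hat sc^2S_{t-1}^2+L_t)/(a_t+cS_{t-1})^2$. The unique minimizer is \eqref{E:opt}.
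\end{IEEEproof}

\subsection{Three Iterations Versus $\Omega(\kappa)$}
\begin{lemma}[One Pause Suffices]\label{L:three}
Consider a two-level family, a non-Gaussian prior, and regular or optimized weights. For all large $\kappa$, period-two damping has $w_3\le s$.
\end{lemma}
\begin{IEEEproof}
Since $\bm r_2=\bm r_1$, we have $\bm m_3=\bm m_2$ and $\delta_2=0$. By Lemma~\ref{L:exact}, $\mu_2\hat{\bm z}\in\mathcal S_3$. As $\|\hat{\bm z}\|^2=\sigma^2\av{1/\lambda}\le s$, it suffices to show that $\mu_2\ne0$. We have $\tau_3=(\tau_2+c)\,\omega_2/\omega_3$.

For regular weights, $\tau_2=O(c)$ and $\omega_2/\omega_3\to1$. For optimized weights, $L_2=\delta_1$ and $L_3=\rho^4\delta_1$, so \eqref{E:opt} gives $a_2=\Theta(1/c)$ and $a_3=O(1)$. Then $\omega_2$ and $\omega_3$ both equal $a_2+O(1)$, and the same two estimates hold. In both cases, $\mu_2/c\to1$.
\end{IEEEproof}

\begin{corollary}[Almost the Largest Possible MSE Gap]\label{C:gap}
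Let $P_x$ be a non-Gaussian prior satisfying Assumption~\ref{A:x}, and let $0<\eta<1$. There is a two-level family on which, for regular weights and all large $\kappa$, SS-BO-MAMP has MSE at least $1-\eta$ for $\Omega(\kappa)$ iterations, whereas period-two damping has MSE at most $\eta$ after three iterations.
\end{corollary}
\begin{IEEEproof}
Choose $w$ with $\mmse(w)\ge1-\eta$. Then choose $p$ with $(1/p-1)\psi(w)>w$, and let $s=\eta$. Apply Theorem~\ref{T:reg}, Lemma~\ref{L:three} and $\mmse(w_3)\le w_3$.
\end{IEEEproof}

The optimized weights are not regular, since $\xi_2/\xi_1=\Theta(\kappa)$. They also feed the progress $\delta_t$ back into $\mu_t$, so the sign argument of Lemma~\ref{L:prog} does not exclude a cancellation in \eqref{E:square}. The following theorem excludes it by finding a trapping region for the joint dynamics. It covers Bernoulli--Gaussian priors and finite constellations.

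\begin{theorem}[Lower Bound for Optimized Weights]\label{T:opt}
Suppose that Assumptions~\ref{A:x}--\ref{A:A} hold, $P_x$ has an atom, and the weights are optimized. There are $p\in(0,1)$ and $w_\circ>0$, depending only on $P_x$, with the following property. For any $0<s<w<w_\circ$, there is an $\epsilon>0$ such that, on the two-level family with parameters $(p,s)$ and for all large $\kappa$,
\[
T_1(w)>\epsilon\kappa\qquad\text{and}\qquad T_2(w)\le3 .
\]
\end{theorem}
\begin{IEEEproof}
The second bound follows from Lemma~\ref{L:three}. For the first, see Appendix~\ref{App:opt}.
\end{IEEEproof}

\section{Matching Upper Bounds}\label{S:up}
The state evolution of Bayes-optimal OAMP/VAMP is $w_{t+1}=\Gamma(\psi(w_t))$, where
\[
\Gamma(v)=v\Big[\Big\langle\frac{\lambda}{\lambda+\sigma^2/v}\Big\rangle^{-1}-1\Big].
\]
By \eqref{E:cov} and the Cauchy--Schwarz inequality, $\Gamma(v_t)$ is the minimum of $\|\bm m_t[u]\|^2/\av{\lambda u}^2$. It is attained exactly when $u\propto1/(\lambda+\sigma^2/v_t)$ on the positive spectrum. In particular, $\Gamma(v)\le\sigma^2+Vv$.

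\begin{theorem}[Upper Bounds]\label{T:up}
Consider any family of systems, indexed by $\kappa$, that satisfies Assumptions~\ref{A:x}--\ref{A:A} with a fixed prior, bounded $\sigma^2+V$ and regular weights. Suppose that there are fixed $w,g>0$ such that, for all large $\kappa$,
\begin{equation}\label{E:margin}
\Gamma(\psi(w'))\le w'-g\qquad\text{for all }w'\ge w .
\end{equation}
Then the following hold.
\begin{itemize}
\item[(a)] $T_1(w)=O(\kappa)$.
\item[(b)] $T_n(w)=O(\sqrt\kappa)$ for a suitable period $n=O(\sqrt\kappa)$.
\item[(c)] On a two-scale family, $T_n(w)=O(1)$ for a suitable constant period $n$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{App:up}.
\end{IEEEproof}

\begin{corollary}[Exact Order of the Loss]\label{C:order}
Consider a two-scale family, a non-Gaussian prior and regular weights, under Assumptions~\ref{A:x}--\ref{A:A}. Suppose that $F$ has a largest fixed point $w_\circ>0$, and that $F(w)>w$ just below it. Then, for every $w<w_\circ$ close enough to $w_\circ$, we have $T_1(w)=\Theta(\kappa)$ and $T_n(w)=O(1)$ for some constant $n$.
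\end{corollary}
\begin{IEEEproof}
As $\kappa\to\infty$, $\Gamma$ converges locally uniformly on $(0,1]$ to a continuous $\Gamma_0$ with $\Gamma_0(v)<\sigma_0^2+V_0v$. For $p=0$, the inequality is strict because the optimal filter is not constant. For $p>0$, it is strict because the limit of $\av{\lambda/(\lambda+\sigma^2/v)}$ exceeds $p$. Hence $\Gamma_0(\psi(w'))<F(w')\le w'$ for $w'\ge w_\circ$. By continuity and the boundedness of $\Gamma$, \eqref{E:margin} holds for $w$ slightly below $w_\circ$. Apply Theorems~\ref{T:reg} and~\ref{T:up}.
\end{IEEEproof}

\begin{remark}
For $P_x=\mathcal{CN}(0,1)$, we have $\phi\equiv0$, so $\mathcal S_t$ does not depend on the period and $T_1\le T_n$. SS-BO-MAMP itself then satisfies (b) and (c). The Gaussian prior must therefore be excluded from Theorem~\ref{T:reg}, and it is the only exception.
\end{remark}

\section{Conclusion}
Damping that is optimal in every iteration need not be close to optimal over a run. On two-scale families, with a non-Gaussian prior and regular weights, SS-BO-MAMP can need $\Theta(\kappa)$ iterations where periodic damping needs $O(1)$. For priors with an atom, optimizing the weights does not remove the $\Omega(\kappa)$ worst case. The state evolution of SS-BO-MAMP is thus not a lower bound for damped BO-MAMP.

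Our lower bounds do not cover spectra whose strong part has several levels, such as the geometric spectrum simulated in \cite{SS}. They also do not cover short damping windows or damping at the denoiser output. For the optimized weights, we have treated only two-level families, and we have not proved a matching upper bound.

\appendices
\section{Proof of Theorem~\ref{T:opt}}\label{App:opt}
\subsection{Choice of the Matrix}
Let $x_0$ be an atom of mass $\pi_0$. We first check that $\psi(w)=O(w)$ as $w\to0$, which is a simple case of the behavior studied in \cite{WV}. Estimate $x$ by $x_0$ if $|r-x_0|\le\sqrt w$, and by $r$ otherwise. This gives
\[
\frac{\mmse(w)}w\le1-\pi_0+\pi_0\,\mathbb E\{|Z|^2;|Z|>1\}+\mathbb E\big\{(1+|Z|)^2;\ 0<|x-x_0|\le(1+|Z|)\sqrt w\big\}.
\]
The last term tends to zero. So $\mmse(w)/w$ is bounded away from $1$ near zero, and $\psi(w)=O(w)$.

It follows that $w\psi'(w)/\psi(w)$ exceeds $1/2$ somewhere, since otherwise $\psi(w)\ge\psi(1)\sqrt w$ for $w\le1$. By \eqref{E:dpsi} and $\mathbb E\tr\bm\Sigma^2\le\mathbb E|x|^4$, this ratio tends to zero as $w\to\infty$. Let $w_\circ$ be the largest point at which it equals $1/2$. Put
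\[
v_\circ=\psi(w_\circ),\qquad V_0=w_\circ/v_\circ,\qquad p=1/(1+V_0).
\]
Then $F=V_0\psi$ satisfies $F(w_\circ)=w_\circ$ and $F'(w_\circ)=1/2$. Also $F(w)<w$ for $w>w_\circ$, because $\psi(w)/w$ decreases there.

Fix any sequence $\kappa\to\infty$ and horizons $T=o(\kappa)$, so that $cT\to0$. It suffices to prove that $w_T\ge w_\circ-o(1)$, since this rules out $T_1(w)=o(\kappa)$ along any sequence.

We call a sequence of times $t\le T$ \emph{slow} if $\delta_k>0$ for $k<t$ and $\max_{k\le t}(\tau_k+I_k)\to0$. For slow $t$, \eqref{E:exact} gives $w_1=V_0+o(1)$, where $V_0>w_\circ$, and $w_k=F(w_{k-1})+o(1)$ uniformly in $2\le k\le t$. Since $F$ is increasing and exceeds the identity just below $w_\circ$, we get
\begin{equation}\label{E:plateau}
w_t\ge w_\circ-o(1),\qquad\text{and}\qquad w_k\to w_\circ,\ \ v_{k+1}\to v_\circ\ \text{ whenever }k\le t,\ k\to\infty .
\end{equation}
It remains to show that $T$ is slow.

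Define $d_k=\delta_k/(cv_\circ)$ and $R_k=S_{k-1}/a_k$. If $k\to\infty$ and $k+1$ is slow, then \eqref{E:square}, \eqref{E:plateau} and the mean value theorem for $\psi$ give
\begin{equation}\label{E:dnext}
d_{k+1}=\frac{1+o(1)}{2d_k}\Big[(1+o(1))\frac{\mu_k}c+(1+o(1))d_k\Big]^2 .
\end{equation}

\subsection{A Trapping Region for the Limiting Map}
For $d\ge1/2$ and $R\in(0,\infty]$, let
\[
\chi=\chi(d,R)=\frac{R+1}{2R+1+d},\qquad H(d,R)=\frac{1-d\chi^2}{1-\chi}.
\]
Define $\Phi(d,h,R)=(d^+,h^+,R^+)$ by
\[
d^+=\frac{(h+d-d\chi)^2}{2d},\qquad h^+=H(d,R),\qquad R^+=\frac{(R+1)^2}{R+d}.
\]
Distances and interiors are taken in the coordinates $(d,h,1/R)$, relative to the half-space $1/R\ge0$. In these coordinates, $\Phi$ is continuous. Let
\[
\mathcal K_D=\{1\le d\le D,\ \ 1\le h\le3/2,\ \ d\chi\le1,\ \ Rd\ge1/4\}.
\]

\begin{lemma}[Trapping Region]\label{L:trap}
For each $D\ge2$, we have $\Phi(\mathcal K_D)\subset\mathcal K_D$, and some iterate of $\Phi$ maps $\mathcal K_D$ into the interior of $\mathcal K_2$.
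\end{lemma}
\begin{IEEEproof}
For $d\ge1$, we have $\chi\le1/2$, and both $\chi$ and $R^+$ are non-decreasing in $R$. The condition $d\chi\le1$ is automatic for $d\le2$, and it means $R\le1/(d-2)$ for $d>2$. Take a point of $\mathcal K_D$, and put $\zeta=h+d-d\chi$.
\begin{enumerate}
\item We have $h^+-1=\chi(1-d\chi)/(1-\chi)\in[0,1/2]$. If $d\le2$, then $h^+=1$ forces $d=2$, and $h^+=3/2$ forces $d=1$.
\item We have $\zeta\ge1+d/2\ge\sqrt{2d}$. So $d^+\ge1$, with equality only if $(d,h)=(2,1)$. Also, $\zeta\ge d$ and $R^+\ge1/d$, so $R^+d^+\ge1/2$.
\item If $d\le2$, then $R\ge1/8$ and $\zeta\le3/2+d-9d/(10+8d)$. This bound is convex in $d$. It equals $2$ at $d=1$, and $73/26<2\sqrt2$ at $d=2$. Hence $\zeta\le2\sqrt d$ and $d^+\le2$, with equality only if $(d,h)=(1,3/2)$.
\item If $d>2$, then $R\ge1/(4d)$ gives $d\chi\ge(d+\frac14)/(d+1+\frac1{2d})\ge9/13$. Hence $\zeta\le d+21/26\le73d/52$ and $d^+\le0.99\,d$. The map $R\mapsto R^+$ fixes $1/(d-2)$, so $R^+\le1/(d-2)$. Therefore $d^+\chi(d^+,R^+)\le1$.
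\end{enumerate}
Thus $\mathcal K_D$ is invariant, and it is mapped into $\mathcal K_2$ in a bounded number of steps.

Now take an orbit in $\mathcal K_2$, indexed from $0$, and let $k\ge1$. If $d_{k+1}=1$, then $(d_k,h_k)=(2,1)$. But $d_k=2$ requires $d_{k-1}=1$, while $h_k=1$ requires $d_{k-1}=2$. If $d_{k+1}=2$, then $(d_k,h_k)=(1,3/2)$, which is impossible in the same way. Hence $1<d_k<2$ for $k\ge2$, and $1<h_k<3/2$ for $k\ge3$. Together with $R_kd_k\ge1/2$, this puts $\Phi^3(\mathcal K_2)$ in the interior of $\mathcal K_2$.
\end{IEEEproof}

Fix $D=40/v_\circ$, and let
\[
\mathcal B=\{1/2\le d\le3D,\ \ 0\le h\le2,\ \ 1/R\le8D\}.
\]
This is a compact neighborhood of the compact set $\mathcal K_D$. By Lemma~\ref{L:trap} and uniform continuity, there is an $\eta>0$ with the following property:
\begin{quote}
$(\star)$ Any sequence that starts in $\mathcal K_D$ and satisfies $|X_{k+1}-\Phi(X_k)|\le\eta$ stays in $\mathcal B$.
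\end{quote}
Indeed, let $j$ be the number of steps in Lemma~\ref{L:trap}. For small $\eta$, the sequence stays close to a true orbit for $j$ steps. It is then back in $\mathcal K_2\subset\mathcal K_D$, and the argument repeats.

\subsection{One Step of the State Evolution}
For the actual state evolution, put $h_t=H(d_{t-1},R_{t-1})$ and $X_t=(d_t,h_t,R_t)$.

\begin{lemma}[One-Step Approximation]\label{L:step}
Let $t<T$ be slow, with $t\to\infty$. Suppose that $a_{k-1}\le3a_k$ for $2\le k\le t$, and that $d_{t-1},d_t\in[1/2,3D]$. Then
\begin{align}
a_{k+1}/a_k&=(R_k+d_k)/(R_k+1)+o(1),\qquad k=t-1,t,\label{E:ratio}\\
\mu_t/c&=h_t-d_t\,\chi(d_t,R_t)+o(1).\label{E:mu}
\end{align}
Moreover, $X_{t+1}=\Phi(X_t)+o(1)$.
\end{lemma}
\begin{IEEEproof}
Let $\Omega_k=\sum_{i\le k}\omega_i$. Note that $1-\rho^2\le2c$, since $\lambda_{\max}\ge1$. For $k\le t$,
\[
cS_{k-1}\le c\,\Omega_{k-1}=\tau_k\omega_k\le\tau_k(4a_k+2cS_{k-1}).
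\]
Hence $cR_k\to0$ and $\bar a_k/a_k\to1$, uniformly in $k\le t$. Also, $\rho^T\to1$. Thus $L_j=(1+o(1))\sum_{k<j}\delta_ka_k^2$ for $j\le t+1$, and so $L_{k+1}=(1+o(1))(L_k+\delta_ka_k^2)$. For $k=t-1,t$, \eqref{E:opt} and \eqref{E:plateau} give $L_k=(1+o(1))\,cv_\circ a_kS_{k-1}$. Substituting these two estimates into \eqref{E:opt} at time $k+1$ proves \eqref{E:ratio}.

Since $R_t$ may be unbounded, \eqref{E:mu} needs a more precise estimate. By homogeneity, rescale so that $a_t=1$, and write $a_\pm=a_{t\pm1}$ and $R=R_t$. By \eqref{E:ratio}, $a_\pm=\Theta(1)$. We have $(S_t,S_{t-1},S_{t-2})=(R+1,R,R-a_-)$. Define the defects
\[
\mathcal E_k=a_{k+1}S_k-a_kS_{k-1}-d_ka_k^2 .
\]
Equation \eqref{E:ratio} says that $\mathcal E_t=o(R+1)$. The definition of $L_t$ gives the exact identity
\[
L_{t+1}-\rho^4L_{t-1}=\delta_t\bar a_t^2+\rho^4\delta_{t-1}a_-^2 .
\]
By \eqref{E:opt}, its left side divided by $c$ is
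\[
v_{t+1}(a_+S_t-a_-S_{t-2})+(v_{t+1}-\rho^4v_{t-1})a_-S_{t-2}-\hat sc(S_t^2-\rho^4S_{t-2}^2).
\]
We have $v_{t+1}-\rho^4v_{t-1}=O(c)$, $S_t-S_{t-2}=O(1)$ and $cS_t\to0$. So the last two terms are $o(1)$, and
\begin{equation}\label{E:defect}
\mathcal E_t+\mathcal E_{t-1}=o(1),\qquad\text{which implies}\qquad(R+1)(a_+-a_-)=O(1).
\end{equation}

Next, $\mu_t/c=1-\Omega_t(\omega_{t+1}-\omega_t)/(\omega_t\omega_{t+1})$, where
\begin{gather*}
\Omega_t=S_t+S_{t-1}+(1-\rho^2)\sum_{j\le t-2}S_j=(1+o(1))(2R+1),\\
\omega_{t+1}-\omega_t=a_+-\rho^2a_-,\qquad\omega_t=1+a_-+o(1),\qquad\omega_{t+1}=1+a_++o(1).
\end{gather*}
Using \eqref{E:defect} and $cR\to0$, we get
\begin{align*}
\frac{\mu_t}c+o(1)&=1-\frac{(2R+1)(a_+-a_-)}{(1+a_+)(1+a_-)}\\
&=1+a_--\frac{d_{t-1}a_-^2+\mathcal E_{t-1}}{1+a_-}-\frac{d_t+\mathcal E_t}{1+a_+}.
\end{align*}
The second equality is an identity, checked by substituting the definitions of the defects. By \eqref{E:defect} and $\mathcal E_t=o(R+1)$,
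\[
\frac{\mathcal E_{t-1}}{1+a_-}+\frac{\mathcal E_t}{1+a_+}=\frac{\mathcal E_t+\mathcal E_{t-1}}{1+a_-}+\frac{\mathcal E_t(a_--a_+)}{(1+a_+)(1+a_-)}=o(1).
\]
By \eqref{E:ratio}, $a_-/(1+a_-)=\chi(d_{t-1},R_{t-1})+o(1)$ and $1/(1+a_+)=\chi(d_t,R_t)+o(1)$. This proves \eqref{E:mu}.

In particular, $\mu_t=O(c)$, so $t+1$ is slow. The $d$-coordinate of the last claim follows from \eqref{E:dnext} and \eqref{E:mu}. The $h$-coordinate holds by definition. The remaining one follows from \eqref{E:ratio}, since $1/R_{t+1}=a_+/(R+1)$.
\end{IEEEproof}

\subsection{Entering and Staying in the Trapping Region}
\emph{Initial phase.} Let $t_1$ be the first time with $d_{t_1}<D$. For $k<t_1$, \eqref{E:opt} and $L_{k+1}\ge\delta_ka_k^2$ give
\begin{equation}\label{E:R}
R_{k+1}\le\frac{v_{k+1}}{v_\circ}\,\frac{(1+R_k)^2}{d_k}\le\frac{(1+R_k)^2}{40}.
\end{equation}
Since $R_1=0$, we get $R_k\le1/10$ for $k\le t_1$. Hence $a_{k-1}\le a_k$ and $S_k\ge11S_{k-1}$ in this range. For $k<t_1$, it follows that $\Omega_k\le\sum_{j\le k}S_j\le2S_k$, and so $0\le\tau_{k+1}\le2cR_{k+1}\le c$. Thus $|\mu_k|\le c$ and $\mu_k^2/\delta_k\le c$. Therefore $\min(t_1,T)$ is slow.

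If $t_1\ge T$, we are done, so we may pass to a subsequence with $t_1<T$. Then $t_1\to\infty$. Indeed, the orbit of $V_0$ under $F$ is strictly decreasing, so $\delta_k$ has a positive limit for each fixed $k\le t_1$.

\emph{Entry.} For $k=t_1-2$ and $k=t_1-1$, we have $d_k\ge40$ and $|\mu_k|\le c$. So \eqref{E:dnext} gives $d_{k+1}/d_k\in[1/3,2/3]$ for large $\kappa$. Thus
\[
D/3\le d_{t_1}<D,\qquad D\le d_{t_1-1}\le3D .
\]
For these two values of $k$, \eqref{E:R} and \eqref{E:plateau} give $R_{k+1}d_{k+1}\le1.21\cdot\frac23+o(1)<1$. Hence $d\chi\le1$ at times $t_1-1$ and $t_1$. Item~1 in the proof of Lemma~\ref{L:trap}, which uses only $d\ge1$ and $d\chi\le1$, then gives $h_{t_1}\in[1,3/2]$. Finally, Lemma~\ref{L:step} applies at $t_1$, and \eqref{E:ratio} gives $R_{t_1}\ge(1-o(1))/d_{t_1-1}$. So $R_{t_1}d_{t_1}\ge1/4$, and $X_{t_1}\in\mathcal K_D$.

\emph{Trapped phase.} We claim that, for large $\kappa$ and all $t_1\le k<T$,
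\begin{equation}\label{E:ind}
|X_{k+1}-\Phi(X_k)|\le\eta,\qquad|\mu_k|\le(3D+3)c,\qquad a_k\le3a_{k+1}.
\end{equation}
Otherwise, along a subsequence, let $t$ be the first index at which \eqref{E:ind} fails. By $(\star)$, $X_k\in\mathcal B$ for $t_1\le k\le t$. Hence $\delta_k\ge cv_\circ/2$ and $\tau_k+I_k=O(cT)$ for all $k\le t$. All the hypotheses of Lemma~\ref{L:step} therefore hold at $t$. Its conclusions give the three inequalities \eqref{E:ind} at $k=t$ for large $\kappa$, which is a contradiction.

By \eqref{E:ind} and $(\star)$, $\tau_k+I_k=O(cT)$ for all $k\le T$. So $T$ is slow, and \eqref{E:plateau} proves the theorem.

\section{Proof of Theorem~\ref{T:up}}\label{App:up}
We consider times $t$ with $w_k\ge w$ for all $k<t$, so that $v_t\ge\psi(w)$. For a message as in \eqref{E:var}, define the uncentered seminorm
\[
\|\bm Y\|_{\rm u}^2=\sigma^2\av{\lambda U_t^2}+v_t\av{\lambda^2U_t^2}+\sum_{k<t}\delta_k\av{\lambda^2U_k^2}.
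\]
Then $\|\bm Y\|_*\le C\|\bm Y\|_{\rm u}$. Let $f\cdot\bm Y$ be the message obtained by multiplying every filter of $\bm Y$ by $f$. We have $\|f\cdot\bm Y\|_{\rm u}\le\sup|f|\,\|\bm Y\|_{\rm u}$, where the supremum is over the positive spectrum.

Put $f_t=\theta_t(\lambda^\dag-\lambda)$, so that $\sup|f_t|\le\rho$. By \eqref{E:z}, the messages defined by $\bm W_0=\bm 0$ and $\bm W_t=f_t\cdot\bm W_{t-1}+\xi_t\bm m_t$ are multiples of the $\bm Y_t$. The fixed point of the $t$th step is
\[
\bm W_t^\star=\bm m_t[q_t],\qquad q_t=\xi_t\,\frac{\lambda^\dag+\sigma^2/v_t}{\lambda+\sigma^2/v_t}.
\]
Let $\varsigma_t=\sig(\bm W_t^\star)>0$. Then $\|\bm W_t^\star\|^2=\varsigma_t^2\Gamma(v_t)$ and $\|\bm W_t^\star\|_{\rm u}^2=\varsigma_t^2(\Gamma(v_t)+v_t)\le C\varsigma_t^2$.

Consequently, there is a constant $\eta>0$ with the following property. If \eqref{E:damp} is applied at a time $t\ge2$, and some $\bm Y\in\mathcal S_t$ has $\|\bm Y-\bm W_t^\star\|_{\rm u}\le\eta\varsigma_t$, then
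\begin{equation}\label{E:drop}
w_t\le\Gamma(v_t)+g/2\le w_{t-1}-g/2 .
\end{equation}
The second inequality is \eqref{E:margin}. Since $w_1\le C$, \eqref{E:drop} can occur only $O(1)$ times.

With $\bm W_0^\star=\bm 0$, the recursion gives
\[
\bm W_t-\bm W_t^\star=\sum_{k=0}^{t-1}(f_t\cdots f_{k+1})\cdot(\bm W_k^\star-\bm W_{k+1}^\star).
\]
Regularity gives $|\log(q_{k+1}/q_k)|\le C\delta_k$ pointwise, so $q_1,\dots,q_t$ agree up to constant factors. In particular, $\|\bm W_1^\star\|_{\rm u}\le C\varsigma_t$. For $k\ge1$, split
\[
\bm W_k^\star-\bm W_{k+1}^\star=\bm m_k[q_k-q_{k+1}]+\big(\bm m_k[q_{k+1}]-\bm m_{k+1}[q_{k+1}]\big).
\]
The two parts have seminorms at most $C\delta_k\varsigma_t$ and $C\sqrt{\delta_k}\,\varsigma_t$. In the second part only the partial sum $U_k$ is nonzero. These parts are therefore orthogonal for different $k$, also after multiplication by filters. Using $\sum_k\delta_k\le1$, we get, for every $0\le j<t$,
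\begin{equation}\label{E:track}
\|\bm W_t-\bm W_t^\star\|_{\rm u}\le C\varsigma_t\big(\rho^j+\sqrt{v_{t-j}-v_t}\big).
\end{equation}

\emph{Part (a).} Choose $j=O(\kappa)$ with $C\rho^j\le\eta/2$. At each of the times $t=j+1,2j+1,\dots$, \eqref{E:track} shows that either \eqref{E:drop} holds or $v_{t-j}-v_t\ge(\eta/2C)^2$. Each alternative can occur only $O(1)$ times. Hence $T_1(w)=O(\kappa)$.

\emph{Parts (b) and (c).} Let $t>1$ satisfy $t\equiv1\pmod n$, and let $t'=t-n+1$. The quantities $\bm x_k$, $v_k$ and $\theta_k$ are constant on $t'\le k\le t$, and by regularity so is $\xi_k$. Hence
\[
\bm W_{t'+k}=\bm W_t^\star+f_t^k\cdot(\bm W_{t'}-\bm W_t^\star),\qquad0\le k<n .
\]
Since $f_t=1$ at $\lambda=-\sigma^2/v_t$, the space $\mathcal S_t$ contains $\bm W_t^\star+\pi\cdot(\bm W_{t'}-\bm W_t^\star)$ for every polynomial $\pi$ of degree less than $n$ with $\pi(-\sigma^2/v_t)=1$. By \eqref{E:track} at time $t'$ with $j=0$, \eqref{E:drop} holds as soon as $\sup|\pi|\le\eta/C$. For such a period, $T_n(w)=O(n)$.

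The scaled Chebyshev polynomial of $[\lambda_{\min},\lambda_{\max}]$ has $\sup|\pi|\le2[(\sqrt\kappa-1)/(\sqrt\kappa+1)]^{n-1}$, which proves (b). On a two-scale family,
\[
\pi(\lambda)=\frac{\lambda_{\max}-\lambda}{\lambda_{\max}+\sigma^2/v_t}\Big(\frac{\bar\Lambda\lambda_{\min}-\lambda}{\bar\Lambda\lambda_{\min}+\sigma^2/v_t}\Big)^{n-2}
\]
has $\sup|\pi|\le(1-1/\bar\Lambda)^{n-2}$ for $n\ge3$, which proves (c).

\end{document}
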